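# Inducing Desired Supply in Taxi Repositioning under Arbitrary Bounded Costs: Exact Bonus Threshold and Optimal Rate for Mirror-Descent Drivers

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask when bounded destination bonuses can bring learning drivers to a desired distribution. Drivers run mirror descent in dual-averaging form, with separable regularizers such as entropy, polynomially decaying step sizes $\beta_k$, and sub-Gaussian noise. Their marginal costs lie in $[0,V]$ and are otherwise arbitrary, so the game may be unknown, non-monotone, and changed adversarially in every episode. We prove that ranking regions by shortage and paying an increment $\Delta>V$ per rank drives the supply to the best attainable one. The last-iterate error is $O(\beta_k\log k)$ almost surely and $O(\beta_k)$ without noise, and both orders are worst-case optimal. For entropic learners in finite-action population games, we then determine, up to the boundary case, which compact convex sets of bonuses can enforce every attainable linear target against all such costs. Above this threshold a memoryless rule attains the optimal rate. In a connected city the critical bonus is $\ell V$, where $\ell$ counts the origins on a longest alternating path. Finally, we induce any attainable supply trajectory in a finite-horizon sequential game with observed transitions.

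## I. Introduction

A ride-hailing platform cannot order its idle drivers to move. It can only post a bonus for each region and let the drivers respond as they learn from their earnings. Their costs depend on traffic and on one another, in ways that the platform does not know and that change from day to day. The question is whether bonuses of limited size can still keep supply where the demand is.

Li et al. [1] group the drivers of each region into one agent and pose this as a bi-level problem. Building on the single-loop method of [2], they prove an $O(k^{-1/4})$ rate for strongly monotone games under a Polyak–Łojasiewicz (PL) condition, and they leave the sequential game open. Other adaptive schemes estimate the agents' costs [3], use their externalities [4], or follow the gradient of the social cost with one incentive per player [5]. The closest result is [6]. There a manager observes only the violation of linear constraints in an unknown strongly monotone game, and reduces its mean square at a rate near $O(k^{-1/4})$ under gradient play.

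Results without monotonicity use more information or richer payments. The mediator of [7] knows the game and pays each player separately. The mediator of [8] learns a fixed reward function and pays for each state–action pair. Both give time-averaged guarantees, for broader classes of learners than ours. Reference [9] controls two-action replicator dynamics with little knowledge of the game, and [10] studies controllability of regularized learners in a given game.

We keep the destination-only bonuses of [1] and assume nothing about the game except a bound $V$ on marginal costs. For the mirror-descent drivers of Assumptions 2 and 3, we make three contributions.

1. A rule that sees only the *ranking* of regions reaches the best attainable supply at the optimal last-iterate rate (Theorem 5, Proposition 6). If demand is attainable and $\beta_k\propto k^{-\alpha}$ with $0<\alpha<1$, the squared mismatch is $O(k^{-2\alpha}\log^2k)$.
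2. For arbitrary finite action sets and linear targets, we identify a polytope that a compact convex set of bonuses must contain in order to steer entropic learners to every attainable target against all costs. Containing it in the interior is sufficient, with the same rate (Theorem 8). This gives the exact bonus threshold of every connected city (Corollary 9).
3. We treat a finite-horizon sequential game, for attainable targets and observed transitions (Theorem 10).

Our method differs from [1], [6] in that it regulates the supply actually on the road without seeking an equilibrium. The bonuses and the individual flows need not converge. The difficulty is that $n$ bonuses face disturbances on up to $n^2$ flows. Treating the costs as a perturbation only bounds the mismatch by order $V/B$ when bonuses are capped at $B$. We show that the harm costs can do is proportional to the current mismatch, uniformly up to the boundary of the strategy space.

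Several ingredients are classical. The rules are sliding-mode controllers [11]. Set-inclusion criteria are known for buffer networks with a constant input matrix [12], whereas our input matrix varies and can degenerate. We also use the Fenchel coupling [13], conformal decomposition [14], the fact that weighted least-squares solutions are averages of basic solutions [15], and reward shaping [16]. Cut invariants in the spirit of Lemma 4 appear in adversarial load balancing [17].

Section II gives the model and the ranking rule, and Section III proves the results. Section IV applies them to the congestion game of [1], and Section V concludes.

## II. Basic Setup of Taxi Repositioning Problem

The city has nodes $N=\{1,\dots,n\}$, $n\ge2$. Node $i$ holds a share $v^i>0$ of the idle drivers and a share $d^i$ of the demand, with $\sum_iv^i=\sum_id^i=1$. Its drivers can reach a nonempty set $N^i\subseteq N$, and their strategy $x^i$ is a probability vector on $N^i$. Let $\mathscr A$ be the set of strategy profiles. The supply after repositioning is

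$$y(x)=\sum_i\sum_{j\in N^i}v^ix^{ij}a^{ij},\tag{1}$$

where $a^{ij}$ is the $j$th unit vector. We call the points of $y(\mathscr A)$ *attainable*.

As in [1], the objective is $f(y)=\|y-d\|_2^2$. Its unique attainable minimizer is denoted $y_*$. No incentive scheme, static or adaptive, can do better. The vector $y_*-d$ is the minimum-norm base studied in [18].

### A. Drivers' Game at Lower Level

In episode $k$, moving from $i$ to $j$ has marginal cost $c_k^{ij}$ and earns the bonus $\langle\theta_k,a^{ij}\rangle=\theta_k^j$. In a fixed game, $c_k$ is the stacked gradient of the agents' costs at the current play. Drivers take the bonus as given, observe their payoff with noise $\xi_k$, and keep scores

$$z^{ij}_{k+1}=z^{ij}_k+\beta_k\big(\langle\theta_k,a^{ij}\rangle-c_k^{ij}-\xi^{ij}_k\big).\tag{2}$$

Write $\langle z,x\rangle_v=\sum_{i,j}v^iz^{ij}x^{ij}$ and $\psi(x)=\sum_{i,j}v^i\varphi^i(x^{ij})$. The strategy is

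$$x_k=Q(z_k),\qquad Q(z):=\arg\max_{x\in\mathscr A}\{\langle z,x\rangle_v-\psi(x)\}.\tag{3}$$

Drivers play $\tilde x^i_k=(1-\gamma_k)x^i_k+\gamma_k\mathbf 1/|N^i|$, and the realized supply is $\hat y_k=y(\tilde x_k)$.

We call the drivers *entropic* if $\varphi^i(s)=\kappa_i^{-1}s\log s$ with $\kappa_i>0$. This is the update in Algorithm 1 of [1], with individual step sizes $\kappa_i\beta_k$. As in that algorithm, mixing affects the play and is not fed back into the mirror step.

### B. Incentive Designer at Upper Level

The designer knows only an upper bound on the costs. It needs neither the graph, nor the fleet, nor the drivers' learning parameters.

> **Algorithm 1** Rank bonus
>
> **Input:** increment $\Delta>V$
>
> **for** episode $k=0,1,\dots$ **do**
>
> 1. Drivers play $\tilde x_k$.
> 2. The designer sorts the nodes by decreasing excess $\hat y_k^j-d^j$, breaking ties by index.
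> 3. The node $j$ in position $r$ receives $\theta^j_k=(r-1)\Delta$.
> 4. Drivers update by (2) and (3).
>
> **end for**

## III. Main Results

*Assumption 1:* All costs satisfy $c_k^{ij}\in[0,V]$, where $V>0$. They may depend arbitrarily on time, on the play, and on current and past bonuses.

*Assumption 2:* The learning rule satisfies the following.

(1). Each $\varphi^i$ is strictly convex on $[0,1]$, with $|\varphi^i(s)-\varphi^i(t)|\le C|s-t|\log(3/|s-t|)$.

(2). Each $\sum_j\varphi^i(x^{ij})$ is $1/L$-strongly convex on its simplex for $\|\cdot\|_1$.

(3). $\beta_k=\beta/(k+1)^\alpha$ with $0<\alpha<1$, and $\gamma_k=O(\beta_k)$.

Entropic and quadratic regularizers both satisfy (1) and (2), and different agents may use different ones.

*Assumption 3:* For some filtration, $\xi_k$ is $\mathscr F_{k+1}$-measurable and $\mathbb E[\exp(\lambda\xi^{ij}_k)\mid\mathscr F_k]\le\exp(\sigma^2\lambda^2/2)$ for all real $\lambda$.

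This is stronger than the second-moment condition of [1], and it covers the Gaussian noise simulated there.

Put $\varepsilon_k=\beta_k$ if there is no noise, and $\varepsilon_k=\beta_k\log(k+2)$ otherwise. Let $\tau_k=\sum_{l<k}\beta_l$. Constants $C$ may depend on the instance and the sample path, but not on time. Unmarked norms are Euclidean.

### A. Convergence Result

Let $\psi^*(z)$ be the maximum value in (3), and let $F(x',z)=\psi(x')+\psi^*(z)-\langle z,x'\rangle_v$. Strong convexity gives the standard inequalities [13]

$$\|Q^i(z)-Q^i(z')\|_1\le L\|z-z'\|_\infty,\qquad F(x',z)\ge\frac1{2L}\sum_iv^i\|x'^i-Q^i(z)\|_1^2,\tag{4}$$

$$F(x',z+u)\le F(x',z)+\langle u,Q(z)-x'\rangle_v+\tfrac L2\|u\|_\infty^2.\tag{5}$$

Every agent with at least two actions has a multiplier $\lambda^i$ such that

$$Q^{ij}(z)=\arg\max_{s\in[0,1]}\{(z^{ij}-\lambda^i)s-\varphi^i(s)\}.\tag{6}$$

The right side is nondecreasing in $z^{ij}-\lambda^i$. Agents with one action never change their strategy.

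The first two lemmas hold for arbitrary vectors $a^{ij}$ and any attainable $y_*$. We begin by converting the noise into a small measurement error.

**Lemma 1:** Fix $V'>V$. Under Assumptions 1–3 there are almost surely scores $\bar z_k$ that obey (2) with the same bonuses, no noise, and costs in $[0,V']$, such that $\|y(Q(\bar z_k))-\hat y_k\|_1=O(\varepsilon_k)$.

*Proof:* Without noise take $\bar z_k=z_k$. Otherwise let $\eta=(V'-V)/2$. In each coordinate put $r_0=0$ and $r_{k+1}=r_k+\beta_k(\xi_k-\zeta_k)$, where $\zeta_k$ is $r_k/\beta_k+\xi_k$ clipped to $[-\eta,\eta]$. Then $\bar z_k=z_k+r_k-\eta\tau_k$ obeys (2) without noise and with costs $c_k+\zeta_k+\eta\in[0,V']$. Since $Q$ ignores constant shifts, by (4) it suffices to prove $|r_k|=O(\varepsilon_k)$.

Suppose $r_k>0$, and let $s<k$ be the last index with $r_s\le0$. Then $\zeta_l=\eta$ for $s\le l<k$, so $r_k\le\sum_{l=s}^{k-1}\beta_l(\xi_l-\eta)$. For fixed $s$, the Chernoff bound with parameter $\eta/(\sigma^2\beta_s)$ shows that this sum exceeds $b$ with probability at most

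$$\exp\Big(-\frac{\eta}{\sigma^2\beta_s}\Big[b+\frac\eta2(\tau_k-\tau_s)\Big]\Big).$$

Take $b$ to be a large fixed multiple of $\varepsilon_k$. The bound is at most $k^{-3}$ for $s\ge k/2$, and is $\exp(-\Omega(k^{1-\alpha}))$ for $s<k/2$. A union bound over $s$ and the Borel–Cantelli lemma give $r_k\le C\varepsilon_k$. The lower bound is symmetric. ∎

Our sufficient conditions survive a small increase of $V$, so we drop the bars in the convergence proofs. Thus $z_k$ is noise-free, $y_k=y(Q(z_k))$, and

$$\rho_k:=\|\hat y_k-y_k\|_1=O(\varepsilon_k).\tag{7}$$

Nothing else about the designer's observation is used. In particular, Theorems 5 and 8 keep their rates if bonuses are announced in advance from the previous episode's supply.

Our Lyapunov function is the distance to the whole set of profiles with optimal supply:

$$D(z)=\min\{F(x',z):x'\in\mathscr A,\ y(x')=y_*\}.$$

Let $x'$ be the minimizer, $x=Q(z)$, $y=y(x)$, and $g^{ij}=v^i(x'^{ij}-x^{ij})$.

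An array $w$ is *balanced* if $\sum_jw^{ij}=0$ for every $i$. It *conforms* to $g$ if $w^{ij}\ne0$ implies $w^{ij}g^{ij}>0$. A *cycle* of $g$ is a nonzero balanced conforming array with $\sum w^{ij}a^{ij}=0$.

**Lemma 2:** Under Assumption 2, the following hold.

(1). The array $g$ has no cycle.

(2). If $|\langle\theta_k,a^{ij}\rangle-c_k^{ij}|\le W$ for all $i,j$, then

$$D(z_{k+1})\le D(z_k)+\beta_k\big(\langle\theta_k,y_k-y_*\rangle+\langle c_k,g_k\rangle\big)+\tfrac L2W^2\beta_k^2.$$

(3). There is $\delta>0$ such that $D(z)\le Ct\log(3/t)$ whenever $t:=\|y-y_*\|_1/\delta\le1/2$. For entropic drivers the bound improves to $D(z)\le Ct$.

*Proof:* (1) We can write

$$F(x',z)=\sum_{i,j}v^i\big[\varphi^i(x'^{ij})-\varphi^i(x^{ij})-(z^{ij}-\lambda^i)(x'^{ij}-x^{ij})\big].$$

By (6), each bracket is strictly convex in $x'^{ij}$ and minimal at $x^{ij}$. If $w$ were a cycle, subtracting a small multiple of $(w^{ij}/v^i)$ from $x'$ would preserve feasibility and supply. Every changed coordinate would move toward $x$, which would lower $F$.

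(2) Apply (5) to the minimizer for $z_k$.

(3) Split $\mathscr A$ into finitely many polytopes according to the weak signs of the entries of $y(x)-y_*$. On each piece $\|y(x)-y_*\|_1$ is affine. Let $\delta$ be its least positive value at a vertex of any piece. Expanding $x$ in the vertices of its piece gives

$$x=(1-s)x^\circ+sx'',\qquad x^\circ,x''\in\mathscr A,\quad y(x^\circ)=y_*,\quad s\le t.$$

Since $F\ge0$ and $F(x,z)=0$,

$$(1-s)F(x^\circ,z)\le(1-s)\psi(x^\circ)+s\psi(x'')-\psi(x)\le Cs\log(3/s).$$

For entropic drivers, $F(x^\circ,z)=\sum_iv^i\kappa_i^{-1}\mathrm{KL}(x^{\circ i}\|x^i)$. Each divergence is at most $-\log(1-s)$, because $x^\circ\le x/(1-s)$. ∎

We return to the taxi model. Write $e=y-d$, $e_*=y_*-d$, $e(S)=\sum_{j\in S}e^j$, and

$$\mathrm{top}_s(e)=\max_{|S|=s}e(S),\qquad\Gamma(y)=\sum_{s=1}^{n-1}\big[\mathrm{top}_s(e)-\mathrm{top}_s(e_*)\big].$$

The next lemma bounds the harm done by the costs in terms of $\Gamma$.

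**Lemma 3:** For every $z$ and all costs $c$ in $[0,V]$,

$$\langle c,g\rangle\le V\Gamma(y),\qquad\|y-y_*\|_1\le2\Gamma(y).$$

*Proof:* For each agent $i$, represent $g^i$ by positive flows on arcs $j\to j'$ with $g^{ij}<0<g^{ij'}$. The combined flow has net outflow $e^j-e_*^j$ at node $j$. If $m$ is the total flow over all arcs, then $\langle c,g\rangle\le Vm$ and $\|y-y_*\|_1\le2m$.

By Lemma 2(1), the arcs contain no directed cycle. Moreover, an arc $j\to j'$ of agent $i$ has $x'^{ij'}>0$, so a little mass can be moved from $j'$ to $j$ in $x'$. Optimality of $y_*$ then gives $e_*^j\ge e_*^{j'}$.

We can therefore order the nodes so that $e_*$ is nonincreasing and all arcs point forward. Let $S_s$ be the first $s$ nodes. Every arc leaves some $S_s$ and enters none. Hence

$$m\le\sum_{s=1}^{n-1}(e-e_*)(S_s)=\sum_{s=1}^{n-1}\big[e(S_s)-\mathrm{top}_s(e_*)\big]\le\Gamma(y).\qquad∎$$

These lemmas control time averages. To reach the last iterate, we show that overshoots near ties in the ranking do not accumulate.

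**Lemma 4:** Run Algorithm 1. If $\omega>0$ and $\|y_{l+1}-\hat y_l\|_1\le\omega$ for $k\le l<K$, then $\Gamma(y_K)\le\Gamma(y_k)+n^3\omega$.

*Proof:* For $t\in\mathbb R$ define

$$M_t(e)=\max_{S\subseteq N}\big[e(S)-t|S|+\omega|S|^2\big].$$

We claim that $M_t(e_{l+1})\le M_t(e_l)$. Let $S$ attain the maximum at $e_{l+1}$. It suffices to prove $e_{l+1}(S)\le e_l(S)$, which is trivial if $S$ is $\emptyset$ or $N$.

Otherwise take $j\in S$ and $j'\notin S$. Comparing $S$ with $S\setminus\{j\}$ and $S\cup\{j'\}$ gives

$$e_{l+1}^j\ge t-\omega(2|S|-1),\qquad e^{j'}_{l+1}\le t-\omega(2|S|+1).$$

The gap is at least $2\omega$, so $j$ preceded $j'$ in the ranking of episode $l$. Every node of $S$ was thus paid at least $\Delta>V$ less than every other node.

After subtracting a constant, the score increments are therefore nonpositive on $S$ and nonnegative outside $S$. If an agent's multiplier in (6) does not decrease, none of its probabilities in $S$ increases. If the multiplier decreases, none of its probabilities outside $S$ decreases. In both cases its mass in $S$ does not grow, which proves the claim.

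Now let $t$ be the $s$th largest entry of $e_k$. Then

$$\mathrm{top}_s(e_K)-ts\le M_t(e_K)\le M_t(e_k)\le\sum_j(e_k^j-t)_++\omega n^2=\mathrm{top}_s(e_k)-ts+\omega n^2.$$

Summing over $s$ proves the lemma. ∎

**Theorem 5:** Under Assumptions 1–3, Algorithm 1 with any $\Delta>V$ satisfies, almost surely,

$$\|\hat y_k-y_*\|_1=O(\varepsilon_k).$$

If $d$ is attainable, then $f(\hat y_k)=O(\varepsilon_k^2)$.

If instead the step size is a constant $\beta$ and there is no noise or mixing, then for all $K\ge1$, with $B=(n-1)\Delta$,

$$\|\hat y_K-y_*\|_1\le\frac{2D(z_0)}{(\Delta-V)\beta K}+\beta LB\Big(\frac B{\Delta-V}+2n^3\Big).\tag{8}$$

*Proof:* Write $D_k=D(z_k)$ and $\Gamma_k=\Gamma(y_k)$. Let $R_s$ be the first $s$ nodes in the ranking of episode $k$. Then $\theta_k=\Delta\sum_{s<n}\mathbf 1_{N\setminus R_s}$ and $e_k(R_s)\ge\mathrm{top}_s(e_k)-\rho_k$. Consequently

$$\langle\theta_k,y_k-y_*\rangle=-\Delta\sum_{s<n}(e_k-e_*)(R_s)\le-\Delta\Gamma_k+B\rho_k.$$

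Lemmas 2(2) and 3 give

$$D_{k+1}\le D_k-(\Delta-V)\beta_k\Gamma_k+B\beta_k\rho_k+\tfrac L2B^2\beta_k^2.\tag{9}$$

By (4), $\|y_{l+1}-\hat y_l\|_1\le LB\beta_l+\rho_l$. For a constant step, summing (9) over $k<K$ and using Lemmas 3 and 4 proves (8).

For decaying steps, sum (9) from $m=\lfloor K/2\rfloor$ to $K-1$, and apply Lemma 4 with $\omega=C\varepsilon_K$. This yields

$$\Gamma_K\le CK^{\alpha-1}D_m+C\varepsilon_K.$$

By (9), $D_m\le D_0+C\sum_{k<m}\beta_k\varepsilon_k=o(K^{1-\alpha})$. Hence $\Gamma_K\to0$, and Lemma 2(3) applies for large $m$.

Since $t\log(3/t)\le(t+1/K)\log(3K)$ on $[0,1]$, we get $D_m\le C(\Gamma_m+1/K)\log K$. Therefore, for all large $K$,

$$\frac{\Gamma_K}{\varepsilon_K}\le\frac12\,\frac{\Gamma_m}{\varepsilon_m}+C.$$

So $\Gamma_K/\varepsilon_K$ is bounded, and Lemma 3 and (7) finish the proof. ∎

For entropic drivers with $\kappa_i=1$ and a uniform start, $L=1$ and $D(z_0)\le\log n$. The bound (8) is then polynomial in $n$ and independent of the graph, the fleet and the demand.

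No other rule has a better worst-case rate.

**Proposition 6:** There is a two-node instance with entropic drivers and attainable $d$ on which $\limsup_k\|\hat y_k-d\|_1/\varepsilon_k>0$ in both of the following cases.

(1). There is no noise, the bonus rule is arbitrary, and suitable costs in $[0,V]$ are chosen after each bonus.

(2). The costs vanish, the noise is i.i.d. standard Gaussian, and the bonus rule is bounded. Here the claim holds almost surely.

*Proof:* Take $N^1=\{1,2\}$, $N^2=\{2\}$, $v=(\frac12,\frac12)$, $d=(\frac14,\frac34)$, $\kappa_i=1$ and $\gamma_k=0$. With $u_k=z_k^{11}-z_k^{12}$ we have $\|\hat y_k-d\|_1=\frac12|\tanh(u_k/2)|$.

(1) One of the choices $c_k^{11}-c^{12}_k=\pm V$ makes $|u_{k+1}-u_k|\ge V\beta_k$.

(2) Suppose $|\theta_k^1-\theta_k^2|\le B$. Let $\pi$ be the probability that $\xi_k^{12}-\xi_k^{11}\ge B+1$. With probability at least $1/m$, this happens throughout the block of $\lfloor\log m/\log(1/\pi)\rfloor$ episodes starting at $m^2$. The blocks are eventually disjoint, so it happens on infinitely many of them. Across each such block $u_k$ moves by $\Omega(\varepsilon_{m^2})$. ∎

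### B. Necessity and Sufficiency for the Bonus Set

We now determine how large the bonuses must be. Here $N^i$ is any finite action set and the $a^{ij}\in\mathbb R^p$ are arbitrary. For example, actions may be routes, with $a^{ij}$ marking the priced roads on a route.

Let $E$ be the span of all differences $a^{ij}-a^{ij'}$, assumed nonzero. Only the projection of a bonus onto $E$ affects the strategies.

A *basis* is a family of nonempty sets $T^i\subseteq N^i$ with the following property. After one $j_i\in T^i$ is fixed for each $i$, the vectors $a^{ij}-a^{ij_i}$, over all $i$ and $j\in T^i\setminus\{j_i\}$, form a basis of $E$.

Given a basis and costs $c$, exactly one $\theta\in E$ makes $\langle\theta,a^{ij}\rangle-c^{ij}$ constant over $j\in T^i$ for every $i$. We call it an *indifference bonus*. Define the polytope

$$\mathscr K=\operatorname{conv}\{\text{indifference bonuses of all bases and all costs in }[0,V]\}.$$

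It scales linearly with $V$ and does not depend on $v$.

**Lemma 7:** If $g$ is balanced and has no cycle, and $c$ has entries in $[0,V]$, then $\langle c,g\rangle=\langle\theta^\circ,\sum g^{ij}a^{ij}\rangle$ for some $\theta^\circ\in\mathscr K$.

*Proof:* Let $Aw=\big((\sum_jw^{ij})_i,\ \sum w^{ij}a^{ij}\big)$. Subtracting one column from the other columns of each agent shows that the maximal independent column sets of $A$ are exactly the bases.

The polyhedron of arrays $w$ that conform to $g$ and satisfy $Aw=Ag$ is bounded, because a recession direction would be a cycle. So $g$ is a convex combination of its vertices. Each vertex $w$ is supported on independent columns, hence within some basis. The indifference bonus $\theta$ of that basis satisfies

$$\langle c,w\rangle=\Big\langle\theta,\sum w^{ij}a^{ij}\Big\rangle=\Big\langle\theta,\sum g^{ij}a^{ij}\Big\rangle.$$

Averaging over the vertices proves the claim. ∎

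**Theorem 8:** Let $\Theta\subset\mathbb R^p$ be a nonempty compact convex set of permitted bonuses, and let $\Theta_E$ be its orthogonal projection onto $E$.

(1). Suppose that $\mathscr K$ lies in the interior of $\Theta_E$ relative to $E$, and that Assumptions 1–3 hold. For every attainable $y_*$, the rule

$$\theta_k\in\arg\min_{\theta\in\Theta}\langle\theta,\hat y_k-y_*\rangle\tag{10}$$

gives $\hat y_k\to y_*$ almost surely.

(2). If in addition the drivers are entropic, then $\|\hat y_k-y_*\|=O(\varepsilon_k)$ almost surely.

(3). Suppose that $\mathscr K\not\subseteq\Theta_E$. Consider entropic drivers with $\kappa_i=1$, $z_0=0$, the step sizes of Assumption 2, and no noise or mixing. There are an attainable $y_*$ and a predetermined cost sequence in $[0,V]$ for which no sequence of bonuses in $\Theta$ gives $\hat y_k\to y_*$.

*Proof:* Differences of attainable points lie in $E$, so we may assume $\Theta=\Theta_E$.

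**Part (1).** Choose $\eta>0$ so that $\Theta$ contains the closed $\eta$-neighborhood of $\mathscr K$ in $E$. Let $\theta^\circ\in\mathscr K$ and let $y\neq y_*$ be attainable. Comparing $\theta_k$ in (10) with $\theta^\circ-\eta(y-y_*)/\|y-y_*\|$ gives

$$\langle\theta_k-\theta^\circ,y-y_*\rangle\le-\eta\|y-y_*\|+\operatorname{diam}(\Theta)\,\|y-\hat y_k\|.\tag{11}$$

This is trivially true for $y=y_*$ as well. Lemmas 2 and 7 now yield

$$D_{k+1}\le D_k-\eta\beta_k\|y_k-y_*\|+C\beta_k\varepsilon_k.\tag{12}$$

Fix $b>0$. By Lemma 2(3), $\|y_k-y_*\|$ is bounded away from zero whenever $D_k>b$. For large $k$, $D_k$ therefore falls by a fixed multiple of $\beta_k$ while above $b$, and rises by at most $o(1)$ otherwise. Since $\sum\beta_k=\infty$, we get $\limsup D_k\le b$. Thus $D_k\to0$, and (4) and (7) give the claim.

**Part (2).** By Lemma 2(3), inequality (12) eventually gives $D_{k+1}\le(1-\beta_k/C)D_k+C\beta_k\varepsilon_k$. As $\varepsilon_k-\varepsilon_{k+1}=o(\beta_k\varepsilon_k)$, induction gives $D_k=O(\varepsilon_k)$. By (4) this bounds the error only by $O(\sqrt{\varepsilon_k})$. We remove the square root in three steps.

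Let $m=\dim E$, fix a large $K$, and put $\varepsilon=\varepsilon_K$. Interpolate the scores linearly, with $z(\tau_k)=z_k$, and write $e(t)=y(Q(z(t)))-y_*$. We work on $I=[\tau_K-m,\tau_K]$, where $\varepsilon_k\le C\varepsilon$. The proof of (12) also applies to a fraction of a step, so $D(z(t))\le C\varepsilon$ on $I$.

*Step 1: dynamics of the error.* With $x=Q(z(t))$ and $\bar a^i=\sum_jx^{ij}a^{ij}$, define

$$J=\sum_iv^i\kappa_i\sum_{j<j'}x^{ij}x^{ij'}(a^{ij}-a^{ij'})(a^{ij}-a^{ij'})^\top,\qquad b=\sum_{i,j}v^i\kappa_ix^{ij}c_k^{ij}(a^{ij}-\bar a^i).$$

Differentiating $x^{ij}\propto\exp(\kappa_iz^{ij})$ gives $\dot e=J\theta_k-b$. The matrix $J$ is positive definite on $E$. Since $|\dot x^{ij}|\le Cx^{ij}$, it satisfies $-CJ\preceq\dot J\preceq CJ$.

For $u\in E$, consider the balanced array $g^{ij}=v^i\kappa_ix^{ij}\langle u,a^{ij}-\bar a^i\rangle$. It has no cycle, since a cycle $w$ would make $\sum w^{ij}\langle u,a^{ij}-\bar a^i\rangle$ both positive and zero. Lemma 7 gives

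$$\langle J^{-1}b,Ju\rangle=\langle c_k,g\rangle\le\max_{\theta\in\mathscr K}\langle\theta,Ju\rangle.$$

As $Ju$ ranges over all of $E$, it follows that $\theta^\circ:=J^{-1}b\in\mathscr K$. Hence $\dot e=J(\theta_k-\theta^\circ)$.

*Step 2: a family of Lyapunov functions.* For $\mu\ge\varepsilon$ put $U_\mu=e^\top(J+\mu)^{-1}e$.

For $u\in E$ with $\|u\|\le1$, let $z^u$ have entries $z^{ij}+\langle u,a^{ij}\rangle$. The function $u\mapsto\psi^*(z^u)$ has gradient $y(x)$ at zero, and its Hessian $J(z^u)$ is at most $CJ(z)$. Thus

$$0\le F(x',z^u)\le D(z)+\langle u,e\rangle+Cu^\top Ju.$$

For $e\ne0$ take $u=-(\varepsilon/U_\varepsilon)^{1/2}(J+\varepsilon)^{-1}e$. Then $u^\top(J+\varepsilon)u=\varepsilon$, so $\|u\|\le1$, and the inequality gives $\sqrt{\varepsilon U_\varepsilon}\le C\varepsilon$. Therefore

$$U_\mu\le U_\varepsilon\le C\varepsilon\quad\text{on }I.\tag{13}$$

Now differentiate $U_\mu$, using $(J+\mu)^{-1}J=1-\mu(J+\mu)^{-1}$. The term containing $\dot J$ is at most $CU_\mu$. By (11) and (13),

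$$\dot U_\mu\le-2\eta\|e\|+C_0\|\mu(J+\mu)^{-1}e\|+C_0\varepsilon,\tag{14}$$

with $C_0$ independent of $\mu$ and $K$.

*Step 3: induction over eigenvalues.* Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $J$ at time $\tau_K$. On $I$, the $r$th eigenvalue stays in $[\lambda_r/\Lambda,\Lambda\lambda_r]$ for a constant $\Lambda$. Let $e_{(1)},\dots,e_{(m)}$ be the coordinates of $e(t)$ in an ordered orthonormal eigenbasis of $J(t)$.

We claim that $|e_{(r)}|\le C\varepsilon$ on $[\tau_K-m+r,\tau_K]$. Assume this for all smaller indices, and set $\mu=\eta\lambda_r/(C_0\Lambda)$.

If $\mu<\varepsilon$, then (13) gives $e_{(r)}^2\le(\Lambda\lambda_r+\varepsilon)U_\varepsilon\le C\varepsilon^2$.

Suppose $\mu\ge\varepsilon$. The operator $\mu(J+\mu)^{-1}$ multiplies the coordinates of index at least $r$ by at most $\eta/C_0$. It does not enlarge the others, which are $O(\varepsilon)$ from time $\tau_K-m+r-1$ on. From that time, (14) gives

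$$\dot U_\mu\le-\eta\|e\|+C\varepsilon\le-\eta\sqrt{\mu U_\mu}+C\varepsilon.$$

Whenever $\mu U_\mu\ge M^2\varepsilon^2$, the function $U_\mu$ decreases at rate at least $(\eta M-C)\varepsilon$. For a large constant $M$, (13) shows that this cannot last a full unit of time. So $\mu U_\mu$ reaches the level $M^2\varepsilon^2$ within one unit and never exceeds it again. Then $e_{(r)}^2\le(\Lambda\lambda_r+\mu)U_\mu\le C\varepsilon^2$, which completes the induction.

At $t=\tau_K$ the claim gives $\|y_K-y_*\|=O(\varepsilon_K)$, and (7) proves Part (2).

**Part (3).** Since $\Theta$ is convex, it misses the indifference bonus $\theta^\circ$ of some basis $(T^i)$ and some costs $c^\circ$. Let $x^{\circ i}$ be uniform on $T^i$, and put $y_*=y(x^\circ)$.

Choose infinitely many disjoint blocks of consecutive episodes, each with total step size in $[1,1+\beta]$, and call their episodes *active*. Space the blocks so that $s_k:=\sum_{l<k,\ l\text{ active}}\beta_l=o(\tau_k)$. Actions outside the basis always cost $V$. Actions in the basis cost $c^\circ$ in active episodes and $0$ otherwise.

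Suppose that $y_k\to y_*$, and put $\vartheta_k=\sum_{l<k}\beta_l\theta_l$. By (3), $\langle z_k,x_k-x^\circ\rangle_v\ge-C$. Hence

$$V\tau_k\sum_i\sum_{j\notin T^i}v^ix_k^{ij}\le Vs_k+\langle\vartheta_k,y_k-y_*\rangle+C=o(\tau_k).$$

Every limit point of $x_k$ is therefore supported on the basis and has supply $y_*$. By linear independence it equals $x^\circ$. For $j,j'\in T^i$ we obtain

$$\langle\vartheta_k-s_k\theta^\circ,\ a^{ij}-a^{ij'}\rangle=\log(x_k^{ij}/x_k^{ij'})\to0.$$

These differences span $E$, so $\vartheta_k-s_k\theta^\circ\to0$. Subtracting the values at the two ends of each block shows that the $\beta_l$-weighted block averages of $\theta_l$ tend to $\theta^\circ$. These averages lie in the closed convex set $\Theta$, a contradiction. ∎

For taxis the criterion is a single number. Form the bipartite graph with an origin copy and a destination copy of each node, and join origin $i$ to the destinations in $N^i$. Let $\ell$ be the largest number of origins on a simple path between two destinations.

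**Corollary 9:** Suppose that this bipartite graph is connected and that bonuses must lie in $[0,B]$.

(1). If $B>\ell V$ and Assumptions 1–3 hold, then paying $B$ exactly at the nodes with $\hat y_k^j<y_*^j$ induces any attainable $y_*$ almost surely. For entropic drivers the error is $O(\varepsilon_k)$.

(2). If $B<\ell V$, then for the drivers of Theorem 8(3), some attainable demand and some cost sequence in $[0,V]$ defeat every designer, even one that knows all future costs.

*Proof:* Here $E=\mathbf 1^\perp$, the bases are the spanning trees, and $\Theta_E=\{\theta\in E:\max\theta-\min\theta\le B\}$.

Along a tree path, an indifference bonus changes by at most $V$ at each origin, and suitable costs make every change equal to $+V$. Every simple path extends to a spanning tree. The maximum of $\max\theta-\min\theta$ over $\mathscr K$ is therefore $\ell V$, and Theorem 8 applies. ∎

If drivers may stay in place and the city has a Hamiltonian path, as a grid does, then $\ell=n-1$. In such cities the range $(n-1)\Delta$ of Algorithm 1 approaches the exact threshold as $\Delta\downarrow V$. Knowing the future costs then gives no worst-case saving over knowing only the current ranking.

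### C. Sequential Repositioning

Let each episode have $H$ periods, with a fixed initial fleet distribution $v_1$. In period $h$ the fleet $v_h$ repositions by $\tilde x_h$, producing the supply $\hat y_h$. Passenger trips then take a driver from $j$ to $i'$ with probability $P_h^{ji'}(\hat y_h)$, where $P_h$ is Lipschitz. Thus $v_{h+1}=P_h(\hat y_h)^\top\hat y_h$.

Drivers look ahead. With $q_{H+1}=0$, their action values are

$$q_h^{ij}=c_h^{ij}-\theta_h^j+\sum_{i',j'}P_h^{ji'}\tilde x_{h+1}^{i'j'}q_{h+1}^{i'j'}.$$

Each pair $(h,i)$ updates its scores by $-\beta_k(q_h^{ij}+\xi_h^{ij})$, as in mirror descent for mean-field games [19].

The designer observes the stochastic matrices $\Pi_h^{jj'}=\sum_{i'}P_h^{ji'}\tilde x_{h+1}^{i'j'}$ and settles payments at the end of the episode. Let $b_h$ be the rank bonus computed from $\hat y_h-d_h$, and pay

$$\theta_H=b_H,\qquad\theta_h=b_h-\Pi_hb_{h+1}\quad(h<H).\tag{15}$$

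**Theorem 10:** Suppose that Assumptions 1–3 hold in every period, that some strategy produces the supplies $(d_1,\dots,d_H)$, and that $\Delta>HV$. Then (15) satisfies $\|\theta_h\|_\infty\le(n-1)\Delta$, and almost surely $\|\hat y_{h,k}-d_h\|_1=O(\varepsilon_k)$ for every $h$.

*Proof:* Both terms in (15) have entries in $[0,(n-1)\Delta]$, which gives the first claim.

Backward induction gives $q_h^{ij}=\bar c_h^{ij}-b_h^j$, where $\bar c_h^{ij}\in[0,HV]$ is the expected remaining cost without bonuses. Each period thus obeys (2) with the rank bonus and with cost bound $HV$.

Let $v_h^*$ be the fleet distribution along the target trajectory. Suppose that $\|v_{h,k}-v_h^*\|_1=O(\varepsilon_k)$, which holds for $h=1$. Apply Theorem 5 with the masses $v_h^*$, omitting origins of mass zero. Using $v_{h,k}$ instead changes the supply by $O(\varepsilon_k)$, which (7) permits. Since $d_h$ is attainable from $v_h^*$, the claim follows for period $h$. Lipschitz continuity of $P_h$ gives the hypothesis for period $h+1$. ∎

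## IV. Example

The game simulated in [1] has equal total supply and demand, and marginal costs

$$c^{ij}(x)=\frac{y^j(x)+v^ix^{ij}}{d^j}+t^{ij},$$

with normalized travel times $t^{ij}\in[0,1]$. Assumption 1 holds with $V=1+2/\min_jd^j$.

The PL condition is restrictive even here. If all entries of $\theta$ differ by more than $V$, each agent's equilibrium strategy is to go to its best-paid neighbor. The bi-level objective is locally constant at such $\theta$, so a global PL inequality would force all these extreme supplies to be optimal. The constant sensitivity matrix used in [1, Lemma 5] is valid only while the nonnegativity constraints are inactive.

Theorem 5 needs no such condition. With the step sizes $\beta_k\propto k^{-2/7}$ and $\gamma_k\propto k^{-4/7}$ of [1], Gaussian noise, and attainable demand, it gives $f(\hat y_k)=O(k^{-4/7}\log^2k)$.

This game also satisfies, for some $\mu>0$,

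$$\langle c(x)-c(x'),x-x'\rangle_v\ge\sum_{i,j}\frac{(v^i)^2(x^{ij}-x'^{ij})^2}{d^j}\ge\mu\|x-x'\|^2.\tag{16}$$

For such games a routine regret argument recovers a solution of the static bi-level problem. Let $x_*(\theta)$ be the unique equilibrium under a fixed bonus $\theta$.

**Proposition 11:** Under Assumptions 1–3, let $c_k=c(\tilde x_k)$, where $c$ is continuous and $\mu$-strongly monotone in $\langle\cdot,\cdot\rangle_v$. The averages $\bar\theta_K=\tau_K^{-1}\sum_{k<K}\beta_k\theta_k$ of Algorithm 1 satisfy $y(x_*(\bar\theta_K))\to y_*$ almost surely.

*Proof:* We use the original noisy scores. Put $w_k=\beta_k/\tau_K$ and $x^\dagger=x_*(\bar\theta_K)$. Almost surely $\|\xi_k\|^2=O(\log k)$, and the martingales $\sum_{k<K}\beta_k\xi_k$ and $\sum_{k<K}\beta_k\langle\xi_k,x_k\rangle_v$ are $o(\tau_K)$. Summing (5) therefore gives

$$\sum_{k<K}w_k\langle c(x_k)-\theta_k,\ x_k-x^\dagger\rangle_v\le o(1).$$

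Subtract the equilibrium inequalities $\langle c(x^\dagger)-\bar\theta_K,x_k-x^\dagger\rangle_v\ge0$, and use $\sum w_k(\theta_k-\bar\theta_K)=0$. By Theorem 5,

$$\mu\sum_{k<K}w_k\|x_k-x^\dagger\|^2\le\sum_{k<K}w_k\langle\theta_k-\bar\theta_K,\ y(x_k)-y_*\rangle+o(1)\to0.$$

Since $y$ is linear and $y(x_k)\to y_*$, it follows that $y(x^\dagger)\to y_*$. ∎

## V. Conclusions

For the mirror-descent drivers considered here, bounded costs are enough to induce the best attainable supply. A ranking rule does so at the worst-case optimal rate, and it extends to attainable trajectories in a sequential game with observed transitions. For entropic learners, the polytope of indifference bonuses determines which bonus sets work against all targets and costs.

Three limits remain. The boundary case $B=\ell V$ is not settled. The lower bound on $B$ uses time-varying costs, so a particular fixed game may need much smaller bonuses. The constant in Theorem 8(2), unlike that in (8), may grow exponentially with the dimension.

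## References

[1] J. Li, Y. Niu, S. Li, Y. Li, J. Xu, and J. Wu, "Inducing desired equilibrium in taxi repositioning problem with adaptive incentive design," in *Proc. 62nd IEEE CDC*, 2023.

[2] B. Liu, J. Li, Z. Yang, H.-T. Wai, M. Hong, Y. M. Nie, and Z. Wang, "Inducing equilibria via incentives: Simultaneous design-and-play ensures global convergence," in *Proc. NeurIPS*, 2022.

[3] L. J. Ratliff and T. Fiez, "Adaptive incentive design," *IEEE Trans. Autom. Control*, vol. 66, no. 8, 2021.

[4] C. Maheshwari, K. Kulkarni, M. Wu, and S. Sastry, "Adaptive incentive design with learning agents," *IEEE Trans. Autom. Control*, vol. 71, no. 6, 2026.

[5] G. Vasileiou, L. Zhang, and S. Zhang, "Incentive design without hypergradients: A social-gradient method," arXiv:2604.11346, 2026.

[6] S. Chandak, I. Bistritz, and N. Bambos, "Learning to control unknown strongly monotone games," arXiv:2407.00575, 2024.

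[7] B. H. Zhang et al., "Steering no-regret learners to a desired equilibrium," arXiv:2306.05221, 2023.

[8] L. Widmer, J. Huang, and N. He, "Steering no-regret agents in MFGs under model uncertainty," in *Proc. AISTATS*, 2025.

[9] L. Zino, M. Ye, A. Rizzo, and G. C. Calafiore, "On adaptive-gain control of replicator dynamics in population games," arXiv:2306.14469, 2023.

[10] H. Zhang, S. Du, and R. Dong, "A controllability perspective on steering follow-the-regularized-leader learners in games," arXiv:2603.27081, 2026.

[11] V. I. Utkin, "Variable structure systems with sliding modes," *IEEE Trans. Autom. Control*, vol. 22, no. 2, 1977.

[12] F. Blanchini, S. Miani, and W. Ukovich, "Control of production-distribution systems with unknown inputs and system failures," *IEEE Trans. Autom. Control*, vol. 45, no. 6, 2000.

[13] P. Mertikopoulos and Z. Zhou, "Learning in games with continuous action sets and unknown payoff functions," *Math. Program.*, vol. 173, 2019.

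[14] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*. Univ. of North Carolina Press, 1969.

[15] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, vol. 139, 1990.

[16] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," in *Proc. ICML*, 1999.

[17] E. Anshelevich, D. Kempe, and J. Kleinberg, "Stability of load balancing algorithms in dynamic adversarial systems," *SIAM J. Comput.*, vol. 37, no. 5, 2008.

[18] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, no. 2, 1980.

[19] J. Pérolat et al., "Scaling mean field games by online mirror descent," in *Proc. AAMAS*, 2022.
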